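\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\XC{\mathcal{X}}
\def\YC{\mathcal{Y}}
\def\AC{\mathcal{A}}
\def\BC{\mathcal{B}}
\def\KC{\mathcal{K}}
\def\VC{\mathcal{V}}
\def\Dphi{\mathrm{D}_\phi}
\def\UT{\mathrm{UT}}
\def\phipi{\phi'_\infty}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Follow the Potentials: A short convergence proof for Pairwise Frank-Wolfe in Unbalanced Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
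\maketitle

\begin{abstract}
In this paper, we give a simpler proof of the theorem of Auricchio, Rinaldi, Salzo, and Spisso on the Pairwise Frank-Wolfe algorithm for truncated Unbalanced Optimal Transport with powerlike entropies.
First, we obtain their reduction to a finite problem from a single push-forward.
We then read the pairwise gap as the error in complementary slackness for a flow on a bipartite graph.
Balancing the mass on one set of nodes shows that the current potentials differ from the optimal ones by at most this error times the number of nodes.
Lastly, we derive from this estimate both the convergence rates, for every real exponent of the entropy, and the identification of the support in finitely many iterations.
The proof is self-contained and needs neither a condition number of the polytope nor Hoffman's error bound.
\end{abstract}

\section{Introduction}

Unbalanced Optimal Transport (UOT) compares two positive measures whose masses may differ, by charging a Csisz\'ar divergence for any mismatch between them and the marginals of the plan \cite{LMS}.
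In \cite{ARSS}, Auricchio, Rinaldi, Salzo, and Spisso cap the cost at a level $R$, compress the capped entries of the plan into two vectors, and apply the Pairwise Frank-Wolfe (PFW) algorithm to the resulting problem.
Their main theorem \cite[Theorem~12]{ARSS} concerns the powerlike entropy of exponent $p\in\R$.
It states that, after $t$ good iterations, the primal gap is
\begin{equation}
\label{eq:rates}
\begin{cases}
O\big(t^{-p/(p-2)}\big), & p>2,\\[2pt]
O\big(t^{-2(p-1)/(2-p)}\big), & 1<p<2,\\[2pt]
O\big((1-\theta)^{t}\big)\ \text{for some }\theta\in\left]0,1\right[, & p=2\text{ or }p\le1,
\end{cases}
\end{equation}
and that the problem meets the hypotheses of their general convergence and support identification theorems.
In this paper, we prove this result directly on the transportation graph.

\subsection{Related Works}

The difficulty in proving a rate such as \eqref{eq:rates} is to bound the pairwise gap from below by a power of the primal gap.
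In \cite{ARSS}, the authors combine the pyramidal width inequality of Lacoste-Julien and Jaggi \cite{LJJ} with Hoffman's error bound \cite{Hoffman}, used as in Beck and Shtern \cite{BS}.
Support identification is a separate argument, adapted from \cite{BRZ}.
The general theory has been streamlined by means of the facial distance in \cite{PR} and in \cite{GP}, the latter being the shortest treatment of composite objectives that we know.
Rates under H\"olderian error bounds appear in \cite{KAP,WPP}.
All these analyses pass through a geometric constant of the polytope, or of a linear image of it, and a theorem relating that constant to the search direction.

Our tools come instead from network optimization.
The notion of $\eps$-complementary slackness is due to Bertsekas; see \cite{BPT} for convex costs.
Comparing two price vectors along a path is the idea behind the price bounds of Goldberg and Tarjan \cite{GT}, and discarding arcs of large reduced cost goes back to Tardos \cite{Tardos}.
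For UOT, Agazzotti, Chambolle, and Royer \cite{ACR} use the signs of the potentials to bound the mass of a plan, and bound the primal gap linearly by the dual violation.
To the best of our knowledge, the path argument has not been used to analyze PFW for this problem.

\subsection{Our Contribution}

The core of the paper is Section~\ref{sec:gap}.
There, we observe that a pairwise gap $g$ means that complementary slackness holds up to a multiple of $g$, and we deduce that the potentials lie within a multiple of $g$ of the optimal ones (Proposition~\ref{prop:potentials}).
This one estimate replaces the pyramidal width, the Hoffman bound, and the separate identification theorem.
It also shows that the mass bound defining the polytope does not change the minimum.
The constants are explicit in the data and in the smallest positive optimal reduced cost.

We state and prove the main theorem in Section~\ref{sec:pfw}, for the same stepsizes and starting points as in \cite{ARSS} and for any nonnegative cost matrix.
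The growth condition that \cite{ARSS} uses to obtain the rates plays no role in our proof of them.
Since it is part of the original statement, we deduce it from our estimate in the Appendix.
Section~\ref{sec:discrete} shortens the proof of the finite support theorem \cite[Theorem~1]{ARSS}, so that the whole route from measures to rates is covered.

The formulation and the barrier for $0<p\le1$ are those of \cite{ARSS}, and the stepsize analysis and the final recursion are standard.
Our argument uses the transport structure, so it does not reprove the results of \cite{ARSS} for arbitrary polytopes.

\section{Notation and problem formulation}

Let $\XC,\YC$ be nonempty compact metric spaces and let $c:\XC\times\YC\to[0,+\infty[$ be continuous.
Let $\mu,\nu$ be nonnegative measures with finite supports $\AC\subseteq\XC$ and $\BC\subseteq\YC$.
The entropy $\phi:[0,+\infty[\to[0,+\infty]$ is convex, lower semicontinuous, finite on $]0,+\infty[$, and minimal at $1$.
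Its slopes at $0$ and at infinity are denoted by $\phi'_0\in[-\infty,0]$ and $\phipi$, and we assume $\phipi>0$.
We also assume that $\mu,\nu$ are not both null, and that neither is null if $\phipi=+\infty$.

Write $|\pi|$ for the total mass of a measure and $\pi^{(1)},\pi^{(2)}$ for the marginals of a plan.
The UOT problem is
\[
v_c:=\inf_{\pi\ge0}\UT(\pi),\qquad
\UT(\pi):=\int c\,d\pi+\Dphi(\pi^{(1)}|\mu)+\Dphi(\pi^{(2)}|\nu),
\]
where, with the convention $+\infty\cdot0=0$,
\[
\Dphi(\alpha|\mu):=\sum_{x\in\AC}\mu(\{x\})\,\phi\Big(\frac{\alpha(\{x\})}{\mu(\{x\})}\Big)+\phipi\,\alpha(\AC^c).
\]

The powerlike entropy $\psi_p$, $p\in\R$, is determined by $\psi_p(1)=\psi_p'(1)=0$ and $\psi_p''(t)=t^{p-2}$, and is extended to $t=0$ by its limit.
Thus $\psi_p'(t)=(t^{p-1}-1)/(p-1)$, read as $\log t$ for $p=1$.
Its slope at $0$ is finite exactly when $p>1$, its slope at infinity is finite exactly when $p<1$, and $\psi_p(0)=+\infty$ exactly when $p\le0$.

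\section{The UOT Problem between Discrete Measures}
\label{sec:discrete}

If $\phipi=+\infty$, a plan of finite value lives on the grid $\AC\times\BC$.
Otherwise, choose a minimizer $\hat y(x)$ of $c(x,\cdot)$ for each $x\in\AC$ and a minimizer $\hat x(y)$ of $c(\cdot,y)$ for each $y\in\BC$.
The grid is then $\KC:=(\AC\cup\hat x(\BC))\times(\BC\cup\hat y(\AC))$.

\begin{theorem}[{\cite[Theorem~1]{ARSS}}]
\label{thm:support}
If $\phipi<+\infty$, every optimal plan vanishes on $\AC^c\times\BC^c$, and some optimal plan is supported on $\KC$.
\end{theorem}

\begin{proof}
No slope of $\phi$ exceeds $\phipi$, hence
\begin{equation}
\label{eq:add}
\Dphi(\alpha+\beta|\mu)\le\Dphi(\alpha|\mu)+\phipi|\beta|,\qquad\text{with equality if }\beta(\AC)=0.
\end{equation}
Split any plan $\pi$ into its restrictions $\pi_0,\pi_1,\pi_2,\pi_3$ to $\AC\times\BC$, $\AC\times\BC^c$, $\AC^c\times\BC$, and $\AC^c\times\BC^c$.
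Keep $\pi_0$, push $\pi_1$ forward by $(x,y)\mapsto(x,\hat y(x))$, push $\pi_2$ forward by $(x,y)\mapsto(\hat x(y),y)$, and discard $\pi_3$.
The new plan $\pi'$ lives on $\KC$ and has no larger transport cost.
The first marginal $\alpha$ of $\pi_0+\pi_1$ is preserved, so \eqref{eq:add} gives
\[
\Dphi(\pi'^{(1)}|\mu)\le\Dphi(\alpha|\mu)+\phipi|\pi_2|=\Dphi(\pi^{(1)}|\mu)-\phipi|\pi_3|.
\]
The same holds for the second marginal, and therefore $\UT(\pi')\le\UT(\pi)-2\phipi|\pi_3|$.
On plans supported on $\KC$, the objective is proper, lower semicontinuous, and coercive, so it has a minimizer.
Both claims follow.
\end{proof}

\section{The Compressed Problem as a Flow Problem}
\label{sec:flow}

From now on $\phi=\psi_p$, the grid has $n$ rows and $m$ columns, and $R>0$ is fixed.
We call the $M:=n+m$ rows and columns \emph{nodes}.
A row is denoted by $i$, a column by $j$, and a generic node by $\ell$.
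The weight $\omega_\ell$ of a node is its mass under $\mu$ or $\nu$; zero weights occur only if $p<1$.

\subsection{The objective and the polytope}

The feasible set $\mathcal F_R$ of the compressed problem consists of the nonnegative triples $z=(\eta,u,w)\in\R^{n\times m}\times\R^n\times\R^m$ such that $\|u\|_1=\|w\|_1$ and $\eta_{ij}=0$ whenever $c_{ij}\ge R$.
The marginals of $z$ are $y_i=\sum_j\eta_{ij}+u_i$ and $y_j=\sum_i\eta_{ij}+w_j$.
The problem is $v_R:=\inf_{\mathcal F_R}G_R$, where
\begin{equation}
\label{eq:G}
G_R(z):=\pair{c}{\eta}+R\|u\|_1+\sum_{\omega_\ell>0}\omega_\ell\,\psi_p\Big(\frac{y_\ell}{\omega_\ell}\Big)+\sum_{\omega_\ell=0}\frac{y_\ell}{1-p}.
\end{equation}
The algorithm runs on the polytope
\[
P:=\{z\in\mathcal F_R:\|\eta\|_1\le B,\ \|u\|_1\le B\},\qquad B:=\sum_{i,j}\max\{\omega_i,\omega_j\},
\]
whose diameter we denote by $D$.
For $0<p\le1$ it uses a barrier, whose definition requires the following fact.

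\begin{lemma}
\label{lem:positive}
Let $0<p\le1$.
There is $t_0>0$ such that $y_\ell\ge t_0\omega_\ell$ for every node and every minimizer of $G_R$ on $P$.
Any such $t_0$ is at most $1$.
\end{lemma}

\begin{proof}
Suppose that $y_\ell=0<\omega_\ell$ at a minimizer, and move toward a point of $P$ whose marginals are all positive.
The penalty of $\ell$ has initial slope $-\infty$, and by convexity no other term has slope $+\infty$.
This contradicts minimality, so $t_0$ exists by compactness of the set of minimizers.
If $t_0>1$, shrinking a minimizer slightly toward $0$ would decrease \eqref{eq:G}.
\end{proof}

For $p\le0$ and $p>1$, set $F:=G_R$.
For $0<p\le1$, fix $\zeta>0$ and $\delta=t_0/2$, and obtain $F$ by replacing $\psi_p$ with $\psi_p+\zeta b$ in \eqref{eq:G}.
Here $b(t)=\log(\delta/t)+t/\delta-1$ for $t<\delta$, $b(0)=+\infty$, and $b(t)=0$ for $t\ge\delta$.
Since $F\ge G_R$, with equality near every minimizer of $G_R$ on $P$, the two functions have the same minimum and minimizers on $P$.

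In all cases $F:P\to[0,+\infty]$ is convex and continuous.
We write $\varphi_\ell(y_\ell)$ for the penalty of node $\ell$ in $F$, and set
\[
(q,\alpha):=\begin{cases}(p,1),&p>2,\\(2,p-1),&1<p<2,\\(2,1),&\text{otherwise.}\end{cases}
\]

\begin{lemma}
\label{lem:regular}
The gradient of $F$ exists and is $\alpha$-H\"older continuous on every finite sublevel set of $F$ in $P$.
Each $\varphi'_\ell$ is nondecreasing, and nonnegative on $[\omega_\ell,+\infty[$.
If $\omega_\ell=0$, it is constant.
If $\omega_\ell>0$, then for all $t,t'\in[0,2B]$ at which it is finite,
\begin{equation}
\label{eq:inverse}
|t-t'|\le K|\varphi'_\ell(t)-\varphi'_\ell(t')|^{1/(q-1)},\qquad
K:=\max_{\omega_\ell>0}\begin{cases}\omega_\ell^{p-1}(2B)^{2-p},&p\le2,\\ \omega_\ell\,(p-1)^{1/(p-1)},&p>2.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
On $P$ all marginals lie in $[0,2B]$.
For $p>1$, the function $t^{p-1}$ is $\alpha$-H\"older on bounded intervals, and writing $|t|^p$ for $t^p$ extends $F$ to a $C^1$ function on the whole space.
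For $p\le1$, the penalties of positive weight blow up at $0$, so their marginals stay away from $0$ on a sublevel set.
There $\psi'_p$ and $b'(t)=\min\{0,1/\delta-1/t\}$ are Lipschitz.
The sign of $\varphi'_\ell$ follows from $\psi_p'(1)=0$ and $\delta<1$.
Finally, \eqref{eq:inverse} follows from $\psi_p''(t)=t^{p-2}$ and the monotonicity of $b'$ if $p\le2$, and from $|t^{p-1}-t'^{\,p-1}|\ge|t-t'|^{p-1}$ if $p>2$.
\end{proof}

\subsection{Arcs, flows, and potentials}

We join rows to columns by two \emph{layers} of arcs.
Below, $\one_{ij},\one_i,\one_j$ are coordinate vectors.
\begin{itemize}
\item The first layer has an arc $e=(i,j)$ whenever $c_{ij}<R$, with cost $c_e=c_{ij}$ and vector $z_e=(\one_{ij},0,0)$.
\item The second layer has an arc $e=(i,j)$ for all $i,j$, with cost $c_e=R$ and vector $z_e=(0,\one_i,\one_j)$.
\end{itemize}
For $u\neq0$ we have $(u,w)=\sum_{i,j}(u_iw_j/\|u\|_1)(\one_i,\one_j)$.
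Hence $\mathcal F_R$ is the cone generated by the $z_e$, and $P$ is the convex hull of the points $B\sum_{e\in S}z_e$, where $S$ contains at most one arc of each layer.
These points have entries in $\{0,B\}$, so they form the vertex set $\VC$ of $P$.
We identify a vertex with its set of arcs.

A \emph{representation} of $z\in P$ is a probability vector $\xi$ on $\VC$ with $z=\sum_v\xi_vv$, and $v$ is \emph{active} if $\xi_v>0$.
It defines the \emph{flow} $f_e:=B\sum_{v\ni e}\xi_v$.
Then $z=\sum_ef_ez_e$, each layer carries at most $B$, and $y_\ell$ is the total flow on the arcs at $\ell$.
If $F(z)<+\infty$, the \emph{potentials}, the \emph{reduced costs}, and the \emph{pairwise gap} are
\[
a_\ell:=\varphi'_\ell(y_\ell),\qquad
r_e:=\pair{\nabla F(z)}{z_e}=c_e+a_i+a_j,\qquad
g:=\max_{v\text{ active},\ s\in\VC}\pair{\nabla F(z)}{v-s}.
\]

\section{The Pairwise Gap Controls the Potentials}
\label{sec:gap}

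Throughout this section, $z\in P$ has finite value, $\xi$ is any representation of it, and $\eps:=g/B$.

\begin{lemma}[Approximate complementary slackness]
\label{lem:slack}
Every arc satisfies $r_e\ge-\eps$, and $r_e\le\eps$ if $f_e>0$.
\end{lemma}

\begin{proof}
If $f_e>0$, deleting $e$ from an active vertex gives $Br_e\le g$.
Now let $e$ be any arc.
If some active vertex has no arc in the layer of $e$, adding $e$ to it gives $-Br_e\le g$.
Otherwise that layer carries exactly $B=\sum_{i,j}\max\{\omega_i,\omega_j\}$.
One of its arcs $e'=(i,j)$ must then have $f_{e'}>0$ and $f_{e'}\ge\max\{\omega_i,\omega_j\}$.
Thus $a_i,a_j\ge0$ and $r_{e'}\ge0$.
Replacing $e'$ by $e$ in an active vertex gives $-Br_e\le B(r_{e'}-r_e)\le g$.
\end{proof}

Fix a minimizer $z^\star$ of $F$ on $P$ and a representation of it, and mark the associated quantities with a star.
Its pairwise gap is zero, since otherwise moving a little weight from $v$ to $s$ would decrease $F$.
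Lemma~\ref{lem:slack} therefore gives
\begin{equation}
\label{eq:kkt}
r_e^\star\ge0\qquad\text{and}\qquad r_e^\star f_e^\star=0\qquad\text{for every arc }e.
\end{equation}
Consequently $\pair{\nabla F(z^\star)}{z'-z^\star}\ge0$ on the whole cone $\mathcal F_R$.
Since $F=G_R$ near $z^\star$ and $G_R$ is convex, we obtain $F(z^\star)=v_R$.

We call an arc \emph{tight} if $r^\star_e=0$, and fix $\lambda>0$ such that $r_e^\star\ge\lambda$ on all the other arcs.

\begin{proposition}
\label{prop:potentials}
Every node satisfies $|a_\ell-a^\star_\ell|\le(M-1)\eps$.
In particular, $r_e^\star\le2M\eps$ whenever $f_e>0$.
\end{proposition}

\begin{proof}
Put $\Delta_i=a_i-a_i^\star$ on rows and $\Delta_j=a_j^\star-a_j$ on columns, so that $r_e-r_e^\star=\Delta_i-\Delta_j$ for $e=(i,j)$.
For each such arc, draw an arrow $i\to j$ if $f_e>0$ and an arrow $j\to i$ if $f^\star_e>0$.
By Lemma~\ref{lem:slack} and \eqref{eq:kkt}, $\Delta$ drops by at most $\eps$ along any arrow.

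Suppose that $\Delta_\ell>(M-1)\eps$.
Let $I$ and $J$ be the sets of rows and columns reachable from $\ell$, including $\ell$ itself.
Each of them is reached with at most $M-1$ arrows, so $\Delta>0$ on $I\cup J$.
As the $\varphi'_\ell$ are nondecreasing, this forces $y_i>y_i^\star$ on $I$ and $y_j<y_j^\star$ on $J$.
No arrow leaves $I\cup J$, so all the flow $f$ out of $I$ ends in $J$, and all the flow $f^\star$ into $J$ starts in $I$.
Hence
\[
\sum_{i\in I}y_i\le\sum_{j\in J}y_j\le\sum_{j\in J}y_j^\star\le\sum_{i\in I}y_i^\star\le\sum_{i\in I}y_i .
\]
Since $I\cup J\ne\varnothing$, the second or the fourth inequality is strict, a contradiction.

Exchanging rows and columns gives the same bound for $-\Delta$.
Lastly, if $f_e>0$, then $r_e^\star=r_e-\Delta_i+\Delta_j\le(2M-1)\eps$.
\end{proof}

\begin{corollary}
\label{cor:gap}
Let $h:=F(z)-v_R$ and $q':=q/(q-1)$. Then
\begin{equation}
\label{eq:gap}
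g\ge A_*\,h^{(q-1)/q},\qquad A_*:=\frac{B}{2M}\big(MK+2B\lambda^{1-q'}\big)^{-1/q'}.
\end{equation}
\end{corollary}

\begin{proof}
By convexity and \eqref{eq:kkt},
\[
h\le\sum_er_e(f_e-f_e^\star)=\sum_\ell(a_\ell-a_\ell^\star)(y_\ell-y_\ell^\star)+\sum_er_e^\star f_e .
\]
By \eqref{eq:inverse}, each term of the sum over nodes is at most $K|a_\ell-a^\star_\ell|^{q'}$; the terms of zero weight vanish.
Each $r_e^\star$ is either $0$ or at least $\lambda$, so $r_e^\star\le\lambda^{1-q'}(r_e^\star)^{q'}$.
The total flow is at most $2B$, and Proposition~\ref{prop:potentials} gives $h\le(MK+2B\lambda^{1-q'})(2M\eps)^{q'}$.
\end{proof}

\section{Pairwise Frank-Wolfe for UOT}
\label{sec:pfw}

The algorithm starts from any $z^{(0)}\in P$ of finite value, with any representation.
At iteration $k$, it selects an active vertex $v_k$ and a vertex $s_k$ attaining the pairwise gap $g_k$.
It stops if $g_k=0$.
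Otherwise it moves a weight $\gamma_k$ from $v_k$ to $s_k$, where $0<\gamma_k\le\gamma_k^{\max}$ and $\gamma_k^{\max}$ is the current weight of $v_k$.

\subsection{Stepsizes}

Let $H>0$ be a H\"older constant of $\nabla F$ on $\mathcal C_0:=\{z\in P:F(z)\le F(z^{(0)})\}$, and put $L:=HD^{1+\alpha}$.
Write $\Phi(\gamma):=F(z^{(k)}+\gamma(s_k-v_k))-F(z^{(k)})$.
The three rules of \cite{ARSS} are the following.
\begin{enumerate}[label=(\alph*)]
\item The model step is $\gamma_k=\min\{\gamma_k^{\max},(g_k/L)^{1/\alpha}\}$.
\item Exact line search minimizes $\Phi$ on $[0,\gamma_k^{\max}]$.
\item The Armijo rule, with $\rho,\sigma\in\left]0,1\right[$, takes the first $\gamma$ among $\gamma_k^{\max},\rho\gamma_k^{\max},\rho^2\gamma_k^{\max},\dots$ such that $\Phi(\gamma)\le-\sigma\gamma g_k$.
\end{enumerate}
For (a) and (b), set $\varsigma=L^{-1/\alpha}$ and $\vartheta=\alpha/(1+\alpha)$.
For (c), set $\varsigma=\rho\,((1+\alpha)(1-\sigma)/L)^{1/\alpha}$ and $\vartheta=\sigma$.
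Iteration $k$ is \emph{good} if $\varsigma g_k^{1/\alpha}\le\gamma_k^{\max}$, and $t_k$ is the number of good iterations before iteration $k$.

\begin{lemma}
\label{lem:step}
All iterates lie in $\mathcal C_0$, and each rule satisfies
\[
\gamma_k\ge\bar\gamma_k:=\min\{\gamma_k^{\max},\varsigma g_k^{1/\alpha}\},\qquad
F(z^{(k)})-F(z^{(k+1)})\ge\vartheta\bar\gamma_kg_k .
\]
\end{lemma}

\begin{proof}
Assume inductively that $z^{(k)}\in\mathcal C_0$.
The set of feasible $\gamma$ with $\Phi(\gamma)\le0$ is an interval $[0,T]$, and $T>0$ because $\Phi'(0)=-g_k$.
On this interval the H\"older bound applies and yields
\begin{equation}
\label{eq:descent}
\Phi'(\gamma)\le-g_k+L\gamma^\alpha,\qquad \Phi(\gamma)\le-\gamma g_k+\frac{L\gamma^{1+\alpha}}{1+\alpha}.
\end{equation}
If $T<\gamma_k^{\max}$, then $\Phi(T)=0$, so $LT^\alpha\ge(1+\alpha)g_k$.
Thus \eqref{eq:descent} holds for all feasible $\gamma$ with $L\gamma^\alpha\le(1+\alpha)g_k$.
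For (a), substitute $\gamma=\bar\gamma_k$.
For (b), note in addition that $\Phi'<0$ on $[0,\bar\gamma_k[$.
For (c), every trial with $L\gamma^\alpha\le(1+\alpha)(1-\sigma)g_k$ is accepted, so backtracking ends at some $\gamma_k\ge\bar\gamma_k$.
\end{proof}

\subsection{Convergence rates and support identification}

We can now prove the main theorem, which contains \cite[Theorem~12]{ARSS}.

\begin{theorem}
\label{thm:main}
Let $p\in\R$ and $R>0$, and run PFW on $F$ over $P$ with any of the three rules.
Put
\[
h_k:=F(z^{(k)})-v_R,\qquad C:=\varsigma\vartheta A_*^{1+1/\alpha},\qquad \chi:=\frac{q-1-\alpha}{q\alpha}.
\]
\begin{enumerate}[label=(\roman*)]
\item If $h_0>0$, the rates \eqref{eq:rates} hold with $t=t_k$. More precisely,
\[
h_k\le\big(h_0^{-\chi}+\chi Ct_k\big)^{-1/\chi}\quad\text{if }\chi>0,\qquad
h_k\le h_0\big(1-\min\{C,\tfrac12\}\big)^{t_k}\quad\text{if }\chi=0 .
\]
\item From some iteration on, every active vertex $v$ consists of tight arcs.
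In particular, $v$ belongs to the extended support of $z^\star$, that is, $\pair{\nabla F(z^\star)}{v-z^\star}=0$.
\item The hypotheses of \cite[Theorems~10 and~11]{ARSS}, recalled in Appendix~\ref{app}, hold.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The sequence $h_k$ is decreasing.
At a good iteration, Lemma~\ref{lem:step} and \eqref{eq:gap} give
\begin{equation}
\label{eq:recursion}
h_k-h_{k+1}\ge\varsigma\vartheta\,g_k^{1+1/\alpha}\ge Ch_k^{1+\chi}.
\end{equation}
This settles the case $\chi=0$, which is $p=2$ or $p\le1$.
If $\chi>0$ and $h_{k+1}>0$, the convexity of $t\mapsto t^{-\chi}$ turns \eqref{eq:recursion} into $h_{k+1}^{-\chi}\ge h_k^{-\chi}+\chi C$, and we sum over the good iterations.
It remains to note that $1/\chi=p/(p-2)$ for $p>2$ and $1/\chi=2(p-1)/(2-p)$ for $1<p<2$.

(ii) By Proposition~\ref{prop:potentials}, an iterate with $2Mg_k<B\lambda$ uses only tight arcs.
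This covers the case in which the algorithm stops, so assume that it does not.

We first count iterations, as in \cite{LJJ}.
An iteration that is not good moves the entire weight of one vertex to another.
During a run of such iterations, every representation is the push-forward of the first one by a map $\VC\to\VC$.
These representations are distinct because $F$ strictly decreases, so the run has length less than $|\VC|^{|\VC|}$.
Hence $t_k\to\infty$ and $h_k\to0$, and by \eqref{eq:recursion} $g_k\to0$ along the good iterations.
Thus infinitely many iterates use only tight arcs.

Every cluster point of $z^{(k)}$ is a minimizer, and all minimizers have the potentials $a^\star$, by Proposition~\ref{prop:potentials} with $\eps=0$.
The reduced costs of $z^{(k)}$ therefore converge to $r^\star$.
For large $k$ they are positive on every arc that is not tight.
Such an arc cannot belong to $s_k$, since deleting it would give a better vertex.
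So, once a late enough iterate uses only tight arcs, all the following ones do.
For a vertex $v$ made of tight arcs, \eqref{eq:kkt} gives $\pair{\nabla F(z^\star)}{v}=0=\pair{\nabla F(z^\star)}{z^\star}$.

(iii) See Appendix~\ref{app}.
\end{proof}

\subsection{Reconstruction of a plan}

To conclude, we return to the uncapped problem.
Together with Theorem~\ref{thm:main}(i), the next bound gives the iteration counts of \cite[Theorem~13]{ARSS}, with our constants.
The three reconstructions are those of \cite{ARSS}.

\begin{corollary}
\label{cor:recover}
Let
\[
E:=\min\Big\{\max_{i,j}c_{ij},\ \ -2\phi'_0,\ \ \max_i\min_jc_{ij}+\max_j\min_ic_{ij}+2\phipi\Big\}.
\]
Each iterate yields a plan $\pi_k$ with $\UT(\pi_k)-v_c\le h_k+B\max\{E-R,0\}$.
\end{corollary}

\begin{proof}
Routing the entries with $c_{ij}\ge R$ of an optimal plan through the second layer shows that $v_R\le v_c$.
Conversely, the second layer of $z^{(k)}$ carries at most $B$ units, each charged $R$.
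We can keep a unit on its pair $(i,j)$, and pay $c_{ij}$ instead.
We can delete it, and raise each of two penalties by at most $-\phi_0'$.
Or we can replace it by one unit on a cheapest pair of row $i$ and one unit on a cheapest pair of column $j$; besides these two costs, this raises each of two penalties by at most $\phipi$.
The best option costs at most $E$ per unit, and $G_R\le F$ concludes the proof.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:main}(iii)}
\label{app}

Let $Z^\star$ be the set of minimizers of $F$ on $P$, and write $h(z)=F(z)-v_R$.

\paragraph{The convergence theorem.}
Theorem~10 of \cite{ARSS} assumes the H\"older continuity in Lemma~\ref{lem:regular}, the stepsize conditions in Lemma~\ref{lem:step}, and the existence of $\beta\ge1$ and $\kappa_q>0$ such that
\begin{equation}
\label{eq:growth}
\frac{\kappa_q}{q}\dist(z,Z^\star)^q\le-h(z)+\beta\pair{\nabla F(z)}{z-z^\star}\qquad(z\in\mathcal C_0,\ z^\star\in Z^\star).
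\end{equation}
We deduce \eqref{eq:growth} from \eqref{eq:gap} by the usual passage from a slope bound to an error bound \cite{AC}.

Put $\tau=A_*/(2qD)$, and let $z'$ minimize $h(\cdot)^{1/q}+\tau\|\cdot-z\|$ over $P$.
Then
\[
h(z')^{1/q}+\tau\|z'-z\|\le h(z)^{1/q}.
\]
Suppose that $h(z')>0$, choose a representation of $z'$, and move in its pairwise direction.
By \eqref{eq:gap}, $h^{1/q}$ decreases at a rate of at least $A_*/q$.
The distance term increases at a rate of at most $\tau D=A_*/(2q)$, which contradicts the choice of $z'$.
Thus $z'\in Z^\star$, and $\tau^q\dist(z,Z^\star)^q\le h(z)$.
Convexity gives $\pair{\nabla F(z)}{z-z^\star}\ge h(z)$, so \eqref{eq:growth} holds with $\beta=2$ and $\kappa_q=q\tau^q$.

\paragraph{The identification theorem.}
Theorem~11 of \cite{ARSS} is applied to $\xi\mapsto F(\sum_v\xi_vv)$ on the simplex.
It assumes that the gradient is $\alpha$-H\"older near the set of minimizers, with a constant $H'$ such that $\gamma_k\ge\min\{\gamma_k^{\max},(g_k/2H')^{1/\alpha}\}$ for every $k$.
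The set $\{h\le1\}$ is a neighborhood of $Z^\star$ in $P$, so the first condition follows from Lemma~\ref{lem:regular} by composition with a linear map.
The second follows from Lemma~\ref{lem:step} after increasing $H'$ until $(2H')^{-1/\alpha}\le\varsigma$. \qed

\end{document}
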